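# Beyond Rank-One Updates: Faster Exact Lookahead and Provably Near-Optimal Search for Piecewise Linear Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Piecewise linear regression trees are easy to read, but finding a good one means solving many least-squares problems. The recent CLARITree algorithm scores each split by a greedy completion. It takes $O(kn\log n+d^2nk^4T)$ time for $n$ samples, $k$ features, $T$ thresholds per feature and depth $d$. We compute the same tree faster. At every depth, $k^4$ becomes $k^{\omega+1}$, where $\omega<2.38$ is a matrix multiplication exponent. At fixed depth, the product $nT$ becomes the sum $n+T^2$, up to factors polynomial in $k$ and $\log T$. At fixed depth and large $n$, we also obtain $nk^{2+\eta}T$ for any $\eta>0$. Under the Orthogonal Vectors hypothesis, our dependence on $n$ and $T$ is optimal for both shallow and deep trees. Finally, at fixed depth, we find a tree within a factor $1+\varepsilon$ of the global optimum in time nearly linear in $n$ and polylogarithmic in $T$.

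## 1 Introduction

Regression trees have long been grown one locally best split at a time, with constant leaves (Breiman et al., 1984) or linear ones (Quinlan, 1992). This is fast, but it misses splits that pay off only further down. Exact solvers avoid that failure (van den Bos et al., 2024), at a worst-case cost that grows like $(kT)^d$.

CLARITree (Wang et al., 2026) lies between these approaches. It completes every candidate split greedily and maintains the leaf regressions by rank-one Cholesky updates. Its authors prove the runtime
$$O(kn\log n+d^2nk^4T)$$
and show that its tree is never worse than the greedy one (their Theorems 5.1 and 5.3). We know of no later improvement to this runtime. It is also natural to ask whether the product $nT$ is necessary, and whether near-optimality can be guaranteed.

*We reduce the cost of the CLARITree tree without changing any of its splits, and give matching conditional lower bounds in $n$ and $T$.*

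**Table 1.** Cost of computing the same tree, omitting the presort. The last column gives lower bounds under the Orthogonal Vectors (OV) hypothesis, in the sense of Theorem 5.3 and Corollary 5.4.

| Regime | Wang et al. (2026) | This work | Lower bound |
|---|---|---|---|
| any $d$ | $d^2nk^4T$ | $d^2nk^{\omega+1}T$ | $nT$ |
| fixed $d\ge2$ | $nk^4T$ | $(n+T^2)\,\mathrm{poly}(k,\log T)$ | $n+T^2$ |
| fixed $d$, large $n$ | $nk^4T$ | $nk^{2+\eta}T$ | |
| fixed $d$ and $k$ | $nT$ | $nT^{1-\delta}$ | |
| $d=2$, $k\le n=T$ | $n^2k^4$ | $n^2k^{\omega}$ | $n^2k^2$ |

We make three contributions.

1. We give deterministic algorithms attaining the bounds in Table 1. The first holds for all parameter values and uses $O(nk)$ space.
2. We show that CLARITree's choice of root can solve OV. This conditionally determines the optimal exponents of $n$ and $T$, which differ between shallow and deep trees.
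3. We give a $(1+\varepsilon)$-approximation scheme for the optimal tree that has no polynomial dependence on $T$. CLARITree has no bounded approximation ratio once $d\ge3$.

## 2 Related Work

**Greedy Regression Trees.** Incremental updates are the usual way to scan thresholds for linear leaves (Lefakis et al., 2019). Binned sufficient statistics help when thresholds are few (Shi et al., 2019). Moore and Lee (1998) cache statistics of conjunctions for reuse during learning.

**Optimal and Approximately Optimal Trees.** Branch-and-bound solvers for continuous features use the fact that adding samples cannot lower the optimal cost (Mazumder et al., 2022; Brița et al., 2025; Heredia Galleguillos et al., 2026). Our approximation scheme turns that fact into a worst-case bound, as Guha et al. (2006) do for one-dimensional histograms. Heile et al. (2026) bound the additive loss from coarsening thresholds in classification. The lookahead rule of CLARITree comes from Babbar et al. (2025).

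**Algebraic and Geometric Tools.** Batching matrix updates that are known in advance is an established technique (Sankowski and Mucha, 2010; van den Brand et al., 2019; 2024). The one-order case of Lemma 4.1 is an instance of it, adapted to small nodes and an unpenalized intercept. The two-order case uses a recursion in the style of Harvey (2009). Lemma 4.2 uses the range trees of Bentley (1980), and Theorem 5.2(c) uses linearization (Yao and Yao, 1985).

## 3 Preliminaries and Notation

The samples are $(\boldsymbol x_i,y_i)\in\mathbb R^k\times\mathbb R$ for $i\in[n]$. Feature $f$ has thresholds $\tau_{f,1}<\dots<\tau_{f,T_f}$, with $T_f\le T\le n$. Put $L=1+\lceil\log_2(T+1)\rceil$. The *bin* of a sample on $f$ is one plus the number of thresholds below its value. A *box with $j$ constraints* is the set of samples satisfying $j$ conditions of the form $x_f\le\tau_{f,t}$ or $x_f>\tau_{f,t}$.

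Given $\kappa,\lambda>0$, the loss of $S\subseteq[n]$ is
$$\ell(S)=\min_{\beta_0,\boldsymbol\beta}\ \sum_{i\in S}(y_i-\beta_0-\boldsymbol x_i^\top\boldsymbol\beta)^2+\kappa\|\boldsymbol\beta\|^2 .$$
The objective of a tree is the sum of $\ell(S)+\lambda$ over its leaves $S$. Let $\mathrm{OPT}_j(S)$ be the least objective on $S$ at depth at most $j$, with $\mathrm{OPT}_j(\emptyset)=0$. The *moment matrix* of $S$ is $\mathbf M(S)=\sum_{i\in S}\boldsymbol z_i\boldsymbol z_i^\top$, where $\boldsymbol z_i=(1,\boldsymbol x_i,y_i)$.

**Lookahead Completions.** A split of $S$ into $S_L,S_R$ is *admissible* if both sides are nonempty. The greedy procedure and CLARITree both return a leaf if the budget $j$ is zero or no split is admissible. Otherwise they take the first admissible split of least score, ordered by feature and then by threshold. They recurse with budget $j-1$, and keep the subtree only if its objective is below $\ell(S)+\lambda$.

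The greedy score is $\ell(S_L)+\ell(S_R)$, and we write $G_j(S)$ for the resulting objective. The CLARITree score is $G_{j-1}(S_L)+G_{j-1}(S_R)$, and we write $C_j(S)$ for the resulting objective. Wang et al. (2026, Theorem 5.3) prove $C_j(S)\le G_j(S)$.

**Fast Matrix Multiplication.** As in their analysis, we count arithmetic operations and comparisons. Fix $\omega\in(2,3]$ such that a recursive bilinear algorithm multiplies $s\times s$ matrices in $O(s^\omega)$ time and $O(s^2)$ space. Positive definite matrices can be inverted within the same bounds (Strassen, 1969). One may take $\omega=2.372$ (Alman et al., 2025). A recent preprint allows any $\omega>9/4$ (OpenAI, 2026a).

**Orthogonal Vectors.** OV asks whether two lists of $N$ vectors in $\{0,1\}^D$ contain an orthogonal pair, one vector from each list. The OV hypothesis says that for each $\delta>0$ there is a $c$ such that this cannot be decided in $O(N^{2-\delta})$ time when $D=c\log N$. It follows from the strong exponential time hypothesis (Williams, 2005). We assume it directly, since a refutation of the exponential time hypothesis has been announced (OpenAI, 2026b). To our knowledge the OV hypothesis remains open. Only our lower bounds use it.

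## 4 Algorithm Details

### 4.1 Framework

Every decision made by CLARITree depends only on which boxes are empty and on the losses of boxes. Our exact algorithms keep these decisions and obtain the losses more cheaply, by sharing work between thresholds and between completions. Our approximate algorithm uses the same loss queries but examines only a few thresholds at each node.

### 4.2 Implementation

**Nested Schur Complements.** Let $\mathbf X$ be the design matrix, and define
$$\mathbf Y=[\mathbf 1,\boldsymbol y],\qquad \mathbf K=\mathbf I+\mathbf X\mathbf X^\top/\kappa,\qquad \mathbf Z=\begin{pmatrix}\mathbf K&\mathbf Y\\ \mathbf Y^\top&\mathbf 0\end{pmatrix}.$$
For disjoint sample sets $P,R$, take the principal submatrix of $\mathbf Z$ on $P$, $R$ and the last two indices. Let $\boldsymbol\Sigma(P,R)$ be the Schur complement of $\mathbf K_{PP}$ in this submatrix. It has order $|R|+2$, and it determines $\ell(P\cup J)$ for every $J\subseteq R$.

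Let $\pi_1,\dots,\pi_j:S\to[m]$ be $j\in\{1,2\}$ orderings of a set of $m$ samples. For $\boldsymbol a\in\mathbb Z_{\ge0}^j$, put
$$Q(\boldsymbol a)=\{i\in S:\pi_r(i)\le a_r\text{ for all }r\}.$$
A *tile* is a grid $\boldsymbol a+\{0,\dots,s-1\}^j$ whose side $s$ is a power of two. Its *base* is $P=Q(\boldsymbol a)$, and its *undecided set* is $R=Q(\boldsymbol a+(s-1)\mathbf 1)\setminus P$.

> **Algorithm 1** `Descend`: losses at all points of a tile
>
> **Require:** a tile and its matrix $\boldsymbol\Sigma(P,R)$
>
> 1. If the tile is one point, read off $\ell(P)$ and stop.
> 2. For each of the $2^j$ subtiles of half the side, with base $P\cup J$ and undecided set $R'$: delete the indices in $R\setminus(J\cup R')$, eliminate the block $J$, and recurse.

**Lemma 4.1 (Batched Losses).** *Suppose that $j=1$, or that $j=2$ and $m\ge k$. All losses $\ell(Q(\boldsymbol a))$ for $\boldsymbol a\in\{0,\dots,m\}^j$ can be computed in $O(m^jk^{\omega-j})$ time, and the empty sets identified. For $j=1$, the space used is $O(mk)$.*

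The amortized cost of a loss is thus $k^{\omega-1}$ along one order and $k^{\omega-2}$ along two. A rank-one update costs $k^2$.

**Shared Moment Matrices.** When the tree is shallow, one table serves all completions.

**Lemma 4.2 (Box Queries).** *After the presort and $O(L^dnk^{d+\omega-1})$ further preprocessing, the size and loss of any box with at most $d$ constraints can be found in $O(L^dk^\omega)$ time.*

Appendix A proves both lemmas.

**Searching by Cost Ratio.** Moving a threshold to the right raises the optimal left cost and lowers the optimal right cost. We therefore guess the share $\alpha$ of the cost paid on the left and bisect for it. The integer $q$ sets the accuracy.

> **Algorithm 2** `Approx`$(S,j)$: near-optimal search
>
> 1. If $S$ is empty, return objective $0$. If $j=0$, return a leaf.
> 2. To *probe* threshold $t$ of feature $f$, call `Approx` on both sides with budget $j-1$. Denote the left and right objectives by $\hat F(t)$ and $\hat H(t)$.
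> 3. For each $f$ and each $\alpha\in\{\frac1{q+1},\dots,\frac q{q+1}\}$, call $t$ *low* if $(1-\alpha)\hat F(t)\le\alpha\hat H(t)$. Declare $0$ low and $T_f+1$ not low. Bisect until $t$ is low and $t+1$ is not.
> 4. Return the best of the leaf and all probed trees, contracting any split with an empty side.

## 5 Theoretical Analysis

We begin with exact computation, then show which terms cannot be removed, and end with accuracy. The proofs are in Appendix B.

**Complexity Analysis.** Our first bound requires no restriction on the parameters.

**Theorem 5.1 (Runtime at Every Depth).** *The CLARITree tree can be computed in $O(kn\log n+d^2nk^{\omega+1}T)$ time and $O(nk)$ space.*

The saving is larger when the depth is small.

**Theorem 5.2 (Runtime for Shallow Trees).** *After an $O(kn\log n)$ presort, the CLARITree tree can be computed in each of the following times.*

- *(a) $O\big(L^d(nk^{d+\omega-1}+d\,2^dk^{\omega+2}T^2)\big)$, for every $d$.*
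- *(b) $O(nk^{2+\eta}T)+(kT)^{O(1)}$, for fixed $d$ and $\eta>0$. The exponent in the last term depends on $d$ and $\eta$.*
- *(c) $O(nT^{1-\delta})$, for fixed $d$ and $k$ and some $\delta=\delta(d,k)>0$.*
- *(d) $O(n^2k^\omega)$, for $d=2$ and $k\le n$.*

For large $n$, part (b) matches, up to $k^\eta$, the bound that Wang et al. (2026, Appendix F) prove for *constant* leaves. At depth two, CLARITree searches exhaustively, so part (d) finds a globally optimal tree. Parts (a), (c) and (d) give savings even with ordinary matrix multiplication.

**Lower Bounds.** These hold for integer inputs of $O(\log n)$ bits, with $\lambda$ and $\kappa$ part of the input.

**Theorem 5.3 (Limits of Exact Lookahead).** *Assume the OV hypothesis, and fix $\gamma\in(0,1]$ and $\delta>0$. No algorithm finds the root split of the CLARITree tree*

- *(a) in time $k^{O(1)}n^{2\gamma-\delta}$ on all inputs with $T\le n^\gamma$, at any given depth $d\ge2$, if $\gamma>1/2$;*
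- *(b) in time $(kd)^{O(1)}n^{1+\gamma-\delta}$ on all inputs with $T\le n^\gamma$;*
- *(c) in time $O(n^{2+2\gamma-\delta})$ on all inputs with $d=2$ and $k\le n^\gamma$.*

**Corollary 5.4 (Optimal Exponents).** *Assume the OV hypothesis, and let $k\le\log^2n$ and $T\le n^\gamma$ with $\gamma\in(0,1]$. The infimum of the exponents of $n$ achievable for computing the CLARITree tree is*

- *$\max\{1,2\gamma\}$, if $2\le d=o(\log n/\log\log n)$;*
- *$1+\gamma$, if $d$ may be as large as $\log^2n$.*

**Accuracy Analysis.** Allowing a small relative error removes the $T^2$ term. It also lets us compete with the global optimum.

**Theorem 5.5 (Near-Optimality).** *For every $\varepsilon\in(0,1]$, a tree of depth at most $d$ with objective at most*
$$\min\{G_d([n]),\ (1+\varepsilon)\,\mathrm{OPT}_d([n])\}$$
*can be computed in time*
$$O\big(kn\log n+L^dnk^{d+\omega-1}+(6dkL^2/\varepsilon)^dk^\omega\big).$$
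*In contrast, $C_d([n])/\mathrm{OPT}_d([n])$ is unbounded for every $d\ge3$.*

## 6 Conclusion

The CLARITree tree can be computed polynomially faster than by rank-one updates. Under the OV hypothesis, its cost in samples and thresholds is $n+T^2$ for shallow trees and $nT$ for deep ones. The best exponent of $k$ remains open, although the gap at depth two is only $\omega-2$.

These are asymptotic results in exact arithmetic. We have neither run experiments nor analyzed rounding error. Theorems 5.2 and 5.5 may use more than $O(nk)$ space. Theorem 5.5 is exponential in $d$, and its proof does not cover a minimum leaf size.

## References

- Alman, J., Duan, R., Vassilevska Williams, V., Xu, Y., Xu, Z., and Zhou, R. More asymmetry yields faster matrix multiplication. *SODA*, 2025.
- Babbar, V., McTavish, H., Rudin, C., and Seltzer, M. Near-optimal decision trees in a SPLIT second. *ICML*, 2025.
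- Bentley, J. Multidimensional divide-and-conquer. *Commun. ACM*, 1980.
- Breiman, L., Friedman, J., Olshen, R., and Stone, C. *Classification and Regression Trees*. 1984.
- Brița, C., van der Linden, J., and Demirović, E. Optimal classification trees for continuous feature data using dynamic programming with branch-and-bound. *AAAI*, 2025.
- Chazelle, B. Cutting hyperplanes for divide-and-conquer. *Discrete Comput. Geom.*, 1993.
- Dobkin, D. and Lipton, R. Multidimensional searching problems. *SIAM J. Comput.*, 1976.
- Guha, S., Koudas, N., and Shim, K. Approximation and streaming algorithms for histogram construction problems. *ACM Trans. Database Syst.*, 2006.
- Harvey, N. Algebraic algorithms for matching and matroid problems. *SIAM J. Comput.*, 2009.
- Heile, Z., McTavish, H., Seltzer, M., and Rudin, C. ArborEnum. arXiv:2608.04310, 2026.
- Heredia Galleguillos, C., Li, Y., Chumpitaz-Flores, P., and Hua, K. CEDAR: CUDA-enabled decision-tree algorithm for regression. arXiv:2612.21706, 2026.
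- Lefakis, L., Zadorozhnyi, O., and Blanchard, G. Efficient regularized piecewise-linear regression trees. arXiv:1907.00275, 2019.
- Lotti, G. and Romani, F. On the asymptotic complexity of rectangular matrix multiplication. *Theoret. Comput. Sci.*, 1983.
- Mazumder, R., Meng, X., and Wang, H. Quant-BnB. *ICML*, 2022.
- Moore, A. and Lee, M. Cached sufficient statistics for efficient machine learning with large datasets. *JAIR*, 1998.
- OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026a.
- OpenAI. The Exponential Time Hypothesis is false. Preprint, github.com/openai/math, 2026b.
- Quinlan, J. Learning with continuous classes. *Australian Joint Conference on AI*, 1992.
- Sankowski, P. and Mucha, M. Fast dynamic transitive closure with lookahead. *Algorithmica*, 2010.
- Shi, Y., Li, J., and Li, Z. Gradient boosting with piece-wise linear regression trees. *IJCAI*, 2019.
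- Strassen, V. Gaussian elimination is not optimal. *Numer. Math.*, 1969.
- van den Bos, M., van der Linden, J., and Demirović, E. Piecewise constant and linear regression trees: An optimal dynamic programming approach. *ICML*, 2024.
- van den Brand, J., Nanongkai, D., and Saranurak, T. Dynamic matrix inverse: Improved algorithms and matching conditional lower bounds. *FOCS*, 2019.
- van den Brand, J., Forster, S., Nazari, Y., and Polak, A. On dynamic graph algorithms with predictions. *SODA*, 2024.
- Wang, Y., McTavish, H., Babbar, V., Seltzer, M., and Rudin, C. CLARITree: Cholesky and lookahead accelerations for regression with interpretable piecewise linear trees. *ICML*, 2026. arXiv:2606.12840.
- Williams, R. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoret. Comput. Sci.*, 2005.
- Yao, A. and Yao, F. A general approach to $d$-dimensional geometric queries. *STOC*, 1985.

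---

**Roadmap.** Appendix A establishes the two ways of computing losses. Appendix B treats runtime, lower bounds and accuracy, in that order.

## A Preliminaries on Batched Regression

### A.1 Losses from Schur Complements

For a sample set $P$, put
$$\mathbf A=\kappa\mathbf I+\mathbf X_P^\top\mathbf X_P,\qquad \mathbf B=\mathbf X_P^\top\mathbf Y_P,\qquad \mathbf W=\mathbf Y_P^\top\mathbf Y_P-\mathbf B^\top\mathbf A^{-1}\mathbf B.$$
The Woodbury identity gives $\mathbf K_{PP}^{-1}=\mathbf I-\mathbf X_P\mathbf A^{-1}\mathbf X_P^\top$, and hence $\mathbf X_P^\top\mathbf K_{PP}^{-1}=\kappa\mathbf A^{-1}\mathbf X_P^\top$. Substituting into the definition of the Schur complement yields
$$\boldsymbol\Sigma(P,R)=\begin{pmatrix}\mathbf I+\mathbf X_R\mathbf A^{-1}\mathbf X_R^\top&\mathbf Y_R-\mathbf X_R\mathbf A^{-1}\mathbf B\\(\mathbf Y_R-\mathbf X_R\mathbf A^{-1}\mathbf B)^\top&-\mathbf W\end{pmatrix}.\tag{1}$$
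If $|R|=O(k)$, this matrix can be computed from $\mathbf M(P)$ and the samples in $R$ in $O(k^\omega)$ time.

For a fixed intercept $\beta_0$, minimizing the ridge objective over $\boldsymbol\beta$ gives $(-\beta_0,1)\mathbf W(-\beta_0,1)^\top$. The entry $W_{11}=\mathbf 1^\top\mathbf K_{PP}^{-1}\mathbf 1$ is positive exactly when $P$ is nonempty. In that case, minimizing over $\beta_0$ gives
$$\ell(P)=W_{22}-W_{12}^2/W_{11}.\tag{2}$$

### A.2 Proof of Lemma 4.1

Raising one coordinate of $\boldsymbol a$ by one adds at most one sample to $Q(\boldsymbol a)$. A tile of side $s$ therefore has $|R|\le j(s-1)$. Since $Q$ is monotone, each subtile has base $P\cup J$ and undecided set $R'$ for disjoint subsets $J,R'$ of $R$. The ranks identify these subsets in $O(s)$ time.

Eliminating $P$ and then $J$ gives the same Schur complement as eliminating $P\cup J$. So Algorithm 1 passes $\boldsymbol\Sigma(P\cup J,R')$ to the subtile. The pivot block is positive definite by (1), and the step costs $O(s^\omega)$. At side one, (2) gives the loss. The cost of a tile satisfies
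$$c(s)=2^jc(s/2)+O(s^\omega),$$
so $c(s)=O(s^\omega)$ because $\omega>2\ge j$. The workspace is $O(s^2)$.

It remains to initialize the tiles. Cover the grid by tiles whose side $s$ is the least power of two exceeding $\min\{m,k\}$.

If $m\le k$, there is one tile, with $P=\emptyset$ and $R=S$. Forming $\mathbf X_S\mathbf X_S^\top$ takes $\lceil k/m\rceil$ square products of order $m$. The total time is $O(km^{\omega-1})\le O(mk^{\omega-1})$. This also covers $j=2$ with $m=k$.

If $m>k$, there are $O((m/k)^j)$ tiles. Visit them in rows along the first axis. The first base of a row is empty, and each later base adds at most $s\le2k$ samples. Updating $\mathbf M(P)$, evaluating (1) and running Algorithm 1 each take $O(k^\omega)$ time per tile. The total is $O(m^jk^{\omega-j})$.

For $j=1$, both cases use $O(mk)$ space. ∎

### A.3 Proof of Lemma 4.2

Arrange the bins of each feature in a complete binary tree with $L$ levels. Each bin lies in $L$ of the resulting dyadic intervals. Each prefix or suffix of the bins is a disjoint union of at most $L$ such intervals, which are found along one root-to-leaf path.

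A *$j$-cell* is a list of $j$ pairs (feature, dyadic interval), together with the samples that meet all $j$ conditions. Each sample lies in $(kL)^j$ such cells. Store the nonempty cells with $j\le d$ in a multilevel tree. Below a cell with $j<d$, build one binary tree per feature by repeatedly partitioning its samples. This takes $O(n(kL)^d)$ time in total.

For every cell with $m\ge k$ samples, also store its moment matrix, at cost $O(mk^{\omega-1})$. The preprocessing time is then $O(n(kL)^dk^{\omega-1})$.

A box with at most $d$ constraints is a disjoint union of at most $L^d$ cells, located in $O(L^d)$ time. Each cell has a stored moment matrix or has fewer than $k$ samples, so its contribution takes $O(k^\omega)$ time. The sum is the moment matrix of the box. Its first entry is the size, and (2) gives the loss. ∎

## B Detailed Theoretical Analysis

Fitting the coefficients of a final leaf with $m$ samples takes $O(mk\min\{m,k\})$ time and $O(mk)$ space: center the data and solve the smaller of the primal and dual normal equations. The total, $O(nk^2)$, is dominated in every bound below.

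### B.1 Complexity Analysis

**Proof of Theorem 5.1.** Sort each feature once and record the bins. Every node keeps its samples in all $k$ sorted orders. Splitting these lists at a node of size $m$ takes $O(mk)$ time.

At a greedy node, apply Lemma 4.1 with $j=1$ to each order and to its reverse. This gives all prefix and suffix losses in $O(mk^\omega)$ time. A prefix is the left side of an admissible split exactly when its last sample and the next sample lie in different bins. The first threshold producing it is indexed by the bin of that last sample. So the greedy split, including its tie-breaking, is found in $O(mk^\omega)$ time.

The nodes on one level are disjoint, so a greedy completion on $m$ samples costs $O(dmk^\omega)$. A CLARITree node of size $m$ has at most $kT$ candidates and therefore costs $O(dmk^{\omega+1}T)$. The node sizes sum to at most $n$ on each of the $d$ levels. This gives the runtime.

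For the space bound, grow the main tree level by level. Run one completion at a time, also level by level. The active lists and the workspace of Lemma 4.1 take $O(nk)$ space. Each tree has fewer than $2n$ nodes and is pruned in one bottom-up pass. ∎

**Proof of Theorem 5.2(a).** CLARITree has at most $2^i$ nodes on level $i$, each with at most $kT$ candidates. The completions of one candidate search for a split at fewer than $2^{d-i}$ nodes, and each search needs at most $2kT$ losses. Hence $O(d\,2^dk^2T^2)$ losses are needed in all. Each belongs to a box with at most $d$ constraints. Apply Lemma 4.2. ∎

**Proof of Theorem 5.2(b).** If $T>k^{2d}$, use part (a). Its term in $n$ is at most $L^dnk^2\sqrt T=O(nk^2T)$, and its other term is $(kT)^{O(1)}$.

Suppose now that $T\le k^{2d}$. At each of the $O(1)$ CLARITree nodes, advance all completions together, one level per round. In a round we hold $O(kT)$ boxes $B$. We need $\mathbf M(B\cap H)$ for each of them and each of the at most $2kT$ boxes $H$ with one constraint. Define
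$$U_{(B,p),i}=\mathbb 1[i\in B]\,z_{ip},\qquad V_{(H,p'),i}=\mathbb 1[i\in H]\,z_{ip'}.$$
Then $(\mathbf U\mathbf V^\top)_{(B,p),(H,p')}=\mathbf M(B\cap H)_{pp'}$. Both matrices have at most $s=O(k^2T)$ rows.

Lotti and Romani (1983) proved that for every $\theta>0$ there is an integer $r$ such that an $s\times s^r$ matrix and an $s^r\times s$ matrix can be multiplied in $O(s^{r+1+\theta})$ operations. Splitting the samples into batches of size $s^r$ gives $\mathbf U\mathbf V^\top$ in time $O(ns^{1+\theta}+s^{r+1+\theta})$.

Take $\theta=\eta/(2d+2)$. Since $T\le k^{2d}$, we have $s^\theta=O(k^\eta)$. Recovering the losses by (2) takes $(kT)^{O(1)}$ further time, and there are $O(1)$ rounds. ∎

**Proof of Theorem 5.2(c).** We use the following fact. In fixed dimension, $h$ hyperplanes can be preprocessed in $h^{O(1)}$ time so that the face of their arrangement containing a query point is found in $O(\log h)$ time (Dobkin and Lipton, 1976; Chazelle, 1993).

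For fixed $k$ and $d$, CLARITree makes $O(T)$ requests for the loss or the greedy split of a box. We answer each in sublinear time.

For each feature, cut the sorted samples into blocks of size $m$. Identify a threshold with the number of samples to its left, keeping the first threshold when several agree. Assign it to the block containing that position. Thresholds with no sample to their left can be discarded.

The intersection of a box with a block is determined by the ranks of the box's $2k$ endpoints among the block's coordinates. There are at most $(m+1)^{2k}$ such rank patterns. For each block and pattern, store the moment matrix of the intersection. For each threshold $t$ of the block, also store the moment matrix $\boldsymbol\Delta_t$ of the part of the intersection to the left of $t$.

Let $\mathbf Q$ be the moment matrix of a query box, and let $\mathbf P$ be that of its samples in earlier blocks. The two sides of $t$ have moment matrices $\mathbf P+\boldsymbol\Delta_t$ and $\mathbf Q-\mathbf P-\boldsymbol\Delta_t$.

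The size of a set is an entry of its moment matrix $\mathbf M$. The loss of a nonempty set equals $\det(\mathbf M+\operatorname{diag}(0,\kappa,\dots,\kappa,0))$ divided by the leading principal minor of order $k+1$ of the same matrix. This minor is positive. So the admissibility of each threshold, and the comparison of any two admissible thresholds, are decided by signs of bounded-degree polynomials in $(\mathbf P,\mathbf Q)$.

Treat each monomial as a coordinate. The $O(m^2)$ polynomials become affine functions in a fixed dimension. Build the point-location structure for their zero sets, and store with each face the first best admissible threshold that its signs determine.

Over all blocks and patterns, preprocessing takes $O(nm^C)$ time for a constant $C\ge1$. A query makes one pass over the blocks to obtain $\mathbf Q$. It then makes one pass per feature, accumulating $\mathbf P$ and comparing the winners of the blocks. This takes $O((n/m)\log n)$ time.

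With $m=\lceil n^{1/(2C)}\rceil$, the whole algorithm takes $O(n^{2-\delta_0})$ time for some $\delta_0\in(0,1)$. Run this algorithm or that of part (a), whichever has the smaller bound. Since $T\le n$,
$$\min\{T^2,n^{2-\delta_0}\}\le Tn^{1-\delta_0/2}\le nT^{1-\delta_0/2}.$$
The time is therefore $O(L^dnT^{1-\delta_0/2})=O(nT^{1-\delta_0/3})$. ∎

**Proof of Theorem 5.2(d).** Every box with at most two constraints has the form $Q(\boldsymbol a)$ for the increasing or decreasing orders of two features, which may coincide. Apply Lemma 4.1 with $j=2$ to all $4k^2$ pairs of orders. This takes $O(n^2k^\omega)$ time. CLARITree then needs only $O(k^2T^2)\le O(k^2n^2)$ table lookups. ∎

### B.2 Lower Bounds

We first describe a simple game and show that CLARITree can be made to play it.

**The Cutting Game.** We are given a set $E$ of items with integer vectors $\boldsymbol w_e$, and nonempty groups of features $\mathcal F_1,\dots,\mathcal F_h$, where $h\ge2$. Each feature gives each item a value in $\{0,\dots,T\}$. A *cut* is a feature and a threshold $t\in\{0,\dots,T-1\}$. It keeps the items of value at most $t$ and discards the rest. Put
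$$\phi(S)=\Big\|\sum_{e\in S}\boldsymbol w_e\Big\|^2 .$$

A *play* applies one cut from each group, in order, to the items kept so far. It produces discarded sets $E_1,\dots,E_h$ and a final kept set $E_{h+1}$, any of which may be empty. Its *value* is $\sum_j\phi(E_j)$. The play is *greedy* if each cut after the first maximizes $\phi(\text{kept})+\phi(\text{discarded})$ within its group.

**Lemma B.1 (Simulation).** *Consider a game with $k_0$ features and vectors of dimension $D'$. Let $\mu=1+\sum_e\|\boldsymbol w_e\|^2$. There is a regression instance with $n=2|E|+4(h+1)$ and $k=k_0+D'+1$ that has the following property at every depth $d\ge h$. Each cut $\sigma$ from $\mathcal F_1$ begins a greedy play $p(\sigma)$, and the root split of the CLARITree tree is such a cut maximizing the value of $p(\sigma)$.*

*The instance is written down in $O(nk)$ steps and uses integers of $O(h+\log(nkT\mu))$ bits.*

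**Proof.** Set
$$\kappa=4(h+1)\mu^3+k_0T^2,\qquad \lambda=2|E|+h+2,\qquad Y_j=10^{h+1-j}(h+2)\lambda\quad(1\le j\le h+1).$$
A sample is written $(\boldsymbol s,\boldsymbol w,a;y)$. Here $\boldsymbol s$ lists the game features, whose thresholds are $0,\dots,T-1$. The coordinates $\boldsymbol w$ and $a$ may have any thresholds. Every sample below is accompanied by its *mirror* $(\boldsymbol s,-\boldsymbol w,-a;-y)$.

- Item $e$ gives the sample $(\boldsymbol s_e,\boldsymbol w_e,0;1)$, where $\boldsymbol s_e$ lists its feature values.
- Each *class* $j\in[h+1]$ has two *positive anchors* $(\boldsymbol s,\mathbf 0,\kappa Y_1;Y_j)$. Both have value $0$ on the groups before $\mathcal F_j$ and value $T$ on $\mathcal F_j$. On later groups, the first has value $0$ and the second has value $T$. For class $h+1$, all game features are $0$.

**Step 1: Sets closed under mirroring.** A sample and its mirror contribute
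$$2(y-\boldsymbol\beta_w^\top\boldsymbol w-\beta_aa)^2+2(\beta_0+\boldsymbol\beta_s^\top\boldsymbol s)^2$$
to the squared error. On a set closed under mirroring, it is therefore optimal to take $\beta_0=0$ and $\boldsymbol\beta_s=\mathbf 0$. The loss then separates into an anchor part and an item part.

If the anchors present form one class $j$, the anchor part is at most $1$, as the choice $\beta_a=Y_j/(\kappa Y_1)$ shows.

For an item set $S$ with vector sum $\boldsymbol b$, the item part is
$$2|S|-4\boldsymbol b^\top\Big(\kappa\mathbf I+2\sum_{e\in S}\boldsymbol w_e\boldsymbol w_e^\top\Big)^{-1}\boldsymbol b .$$
The matrix being inverted has eigenvalues in $[\kappa,\kappa+2\mu]$. Also $\phi(S)\le\mu^2$, since integer vectors satisfy $\|\boldsymbol w\|\le\|\boldsymbol w\|^2$. So the item part equals
$$2|S|-\frac4\kappa\big(\phi(S)-\xi_S\big),\qquad 0\le\xi_S\le\frac{2\mu^3}{\kappa}\le\frac1{2(h+1)}.\tag{3}$$
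Over at most $h+1$ sets, the errors $\xi_S$ sum to at most $1/2$. They cannot reverse a strict inequality between sums of the integers $\phi$.

**Step 2: Mixing classes is expensive.** Call a sample set *mixed* if it contains positive anchors from two classes $j<j'$. Their feature vectors differ by a vector $\boldsymbol v$ with $\|\boldsymbol v\|^2\le k_0T^2\le\kappa$. For any fit with residuals $r,r'$ at these anchors, Cauchy–Schwarz gives
$$(Y_j-Y_{j'})^2=(r-r'+\boldsymbol\beta^\top\boldsymbol v)^2\le3(r^2+r'^2+\kappa\|\boldsymbol\beta\|^2).$$
The set therefore has loss at least $0.27\,Y_j^2$, which exceeds $(h+2)\lambda$.

**Step 3: Completions of cuts from $\mathcal F_1$.** Such a cut sends class 1 to the right and all other classes to the left. Consider a node closed under mirroring whose anchors are exactly the classes $j,\dots,h+1$, where $2\le j\le h$.

Every cut from $\mathcal F_j$ is admissible here and removes class $j$. Using Step 1 on the right and the zero predictor on the left, its greedy score is at most
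$$2|E|+1+4\sum_{i>j}Y_i^2\le\lambda+\tfrac4{99}Y_j^2<0.27\,Y_j^2.$$
The first positive anchor of class $j$ differs from the positive anchors of class $h+1$ only on the features in $\mathcal F_j$. Any other split leaves them together and scores at least $0.27\,Y_j^2$.

So greedy chooses a cut from $\mathcal F_j$. All these cuts divide the anchors in the same way. By (3), the chosen cut maximizes $\phi(\text{kept})+\phi(\text{discarded})$.

Since $d\ge h$, the completion of $\sigma$ thus follows a greedy play $p(\sigma)$. The $h+1$ resulting nodes each hold one class and have loss below $\lambda$. Any further splits at these nodes are pruned. Their total objective is at most $(h+1)\lambda+2|E|+h+1<(h+2)\lambda$, so by Step 2 no mixed node becomes a leaf.

The CLARITree score of $\sigma$ is therefore below $(h+2)\lambda$. By (3), it equals a constant independent of $\sigma$, minus
$$\frac4\kappa\big(\text{value of }p(\sigma)-\xi\big),\qquad 0\le\xi\le\tfrac12 .$$

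**Step 4: Other root splits.** The score of any other admissible split is the objective of a tree with that root. We show that it is at least $(h+2)\lambda$. This follows from Step 2 if some leaf is mixed, so suppose that none is.

A cut from a later group separates the two positive anchors of class 1. The positive anchors then occupy at least $h+2$ leaves. A split on $\boldsymbol w$ or $a$ sends all positive anchors to one side, where they occupy at least $h+1$ leaves. The other side contributes one more. In both cases the objective is at least $(h+2)\lambda$.

CLARITree therefore selects a cut from $\mathcal F_1$ that maximizes the value of $p(\sigma)$. Since $C_{d-1}\le G_{d-1}$, the final objective below this split is less than $(h+2)\lambda$. The full dataset is mixed, so the root is not pruned. ∎

**Storing Vectors in Thresholds.** Let $T=2m$. Suppose each feature $f$ of a group is assigned vectors $\boldsymbol u_{f,1},\dots,\boldsymbol u_{f,m}\in\{0,1\}^{D'}$. A *dial* for this group consists of items $(i,p,\pm)$ with vectors $\pm\boldsymbol e_p$, for $i\in[m]$ and $p\in[D']$.

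Feature $f$ gives $(i,p,+)$ the value $2i-1$ and gives $(i,p,-)$ the value $2i-1+u_{f,i}[p]$. Features of other groups give these items the value $0$.

The cut $(f,2i-1)$ keeps dial items summing to $\boldsymbol u_{f,i}$. A cut at an even threshold keeps dial items summing to $\mathbf 0$. We say that the cut *exposes* this sum. The discarded dial items sum to its negative.

**Proof of Theorem 5.3.** Take an OV instance with lists $\mathcal U,\mathcal V$ of size $N$ and dimension $D=c\log N$. The notation $\tilde O$ hides powers of $\log N$.

**Parts (a) and (c).** Encode the bits of $\boldsymbol u\in\mathcal U$ by $0\mapsto100$ and $1\mapsto010$. Encode the bits of $\boldsymbol v\in\mathcal V$ by $0\mapsto110$ and $1\mapsto101$. The encodings satisfy
$$\|\tilde{\boldsymbol u}\|^2=D,\qquad\|\tilde{\boldsymbol v}\|^2=2D,\qquad\langle\tilde{\boldsymbol u},\tilde{\boldsymbol v}\rangle=D-\langle\boldsymbol u,\boldsymbol v\rangle.$$

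Use $h=2$ groups of $K$ features each, with $Km\ge N$. Store the encodings of $\mathcal U$ in a dial for $\mathcal F_1$, and those of $\mathcal V$ in a dial for $\mathcal F_2$. Repeat vectors to fill any spare positions.

A play exposing $\tilde{\boldsymbol u}$ and $\tilde{\boldsymbol v}$ has value
$$\|\tilde{\boldsymbol u}\|^2+\|\tilde{\boldsymbol v}\|^2+\|\tilde{\boldsymbol u}+\tilde{\boldsymbol v}\|^2=8D-2\langle\boldsymbol u,\boldsymbol v\rangle\ge6D.$$
A play exposing $\mathbf 0$ at either step has value at most $4D$. A greedy second cut maximizes the value given the first cut.

By Lemma B.1, at every depth $d\ge2$ the root identifies a vector $\boldsymbol u$ belonging to a pair of least inner product. Comparing it with all of $\mathcal V$ decides OV in $\tilde O(N)$ time.

The instance has $T=2m$, $n=O(mD)$ and $k=O(K+D)$. We may increase $n$ by adding items with zero vectors, which changes no value.

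For (a), take $K=1$ and $m=N$. Pad until $T\le n^\gamma$, so that $n=\tilde O(N^{1/\gamma})$. The assumed algorithm would decide OV in $\tilde O(N^{1/\gamma}+N^{2-\delta/\gamma})$ time, and $1/\gamma<2$.

For (c), take $K=\lceil N^{\gamma/(1+\gamma)}\rceil$ and $m=\lceil N^{1/(1+\gamma)}\rceil$. Pad until $k\le n^\gamma$. Then $n=\tilde O(m)$ and $nk=\tilde O(N)$. The assumed algorithm would decide OV in $\tilde O(N+N^{2-\delta/(1+\gamma)})$ time.

**Part (b).** Divide $\mathcal U$ into $O(N^{1-\gamma})$ batches of size $m=\lfloor N^\gamma/2\rfloor$. For each batch we build a game with $h=D+1$ and $T=2m$. Its vectors have coordinates $(p,b)\in[D]\times\{0,1\}$ and one more coordinate $*$. Put $\Gamma=3N^2$. All feature values not specified below are $0$.

- The group $\mathcal F_1$ has one feature. Its dial stores $\bar{\boldsymbol u}=\sum_p\boldsymbol e_{p,u[p]}$ for each $\boldsymbol u$ in the batch. All dial vectors are multiplied by $\Gamma$.
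- For $p\in[D]$, the group $\mathcal F_{p+1}$ has features $g_{p,0}$ and $g_{p,1}$.
- For each $(p,b)$, a control item has vector $\Gamma\boldsymbol e_{p,b}$ and value $T$ on $g_{p,1-b}$.
- For each $\boldsymbol v\in\mathcal V$, a data item has vector $\boldsymbol e_*$. It has value $T$ on $g_{p,1}$ whenever $v[p]=1$.
- One bias item has vector $N^2\boldsymbol e_*$ and is never discarded.

Write $\phi=\Gamma^2\phi_1+\phi_2$, where $\phi_2$ is the contribution of coordinate $*$. Over disjoint sets, $\phi_2$ sums to at most $(N^2+N)^2<\Gamma^2$. Comparisons are thus decided by the integer $\phi_1$, with $\phi_2$ breaking ties.

Suppose the first cut exposes $\Gamma\bar{\boldsymbol u}$. At step $p+1$, the contributions of the two features to $\phi_1$ differ only in coordinates $(p,0)$ and $(p,1)$. There, $g_{p,u[p]}$ gives $4+1$ for the kept and discarded sets, and the other feature gives $2+1$. Every greedy play therefore uses $g_{p,u[p]}$ for all $p$.

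Including the first discarded set, its total $\phi_1$ is $D+5D=6D$. If the first cut exposes $\mathbf 0$, the total is only $2D$. So the root exposes some $\Gamma\bar{\boldsymbol u}$.

The data items that survive this play are exactly the vectors orthogonal to $\boldsymbol u$. Let there be $\nu$ of them, and let $n_j$ data items be discarded at step $j$. The total $\phi_2$ is
$$N^4+2N^2\nu+\Big(\nu^2+\sum_jn_j^2\Big).$$
The term in parentheses lies in $[0,N^2]$, so a larger $\nu$ always gives a larger value. By Lemma B.1, the root at depth $D+1$ identifies a vector of the batch with the most orthogonal partners. We check it in $\tilde O(N)$ time.

Each instance has $N\le n=\tilde O(N)$, $T\le n^\gamma$ and $k,d=O(\log N)$. Over all batches, the assumed algorithm would decide OV in $\tilde O(N^{2-\gamma}+N^{2-\delta})$ time.

In all three parts, the integers have $O(\log n)$ bits and the saving in the exponent does not depend on $c$. This contradicts the OV hypothesis. ∎

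**Proof of Corollary 5.4.** If $d=o(\log n/\log\log n)$, then $(2kL)^{O(d)}=n^{o(1)}$, and Theorem 5.2(a) gives the first upper bound. Theorem 5.1 gives the second.

Exact arithmetic does not change these exponents. On $O(\log n)$-bit inputs, each loss is a ratio of integers of polylogarithmic length. With fast integer multiplication, sums of such ratios are formed and compared in time nearly linear in the number of terms.

The instances in Theorem 5.3(a) and (b) have $k=O(\log n)$, and those in (b) have $d=O(\log n)$. They give the lower bounds $2\gamma$ for $\gamma>1/2$, and $1+\gamma$. The exponent is also at least one. Indeed, the fitted values of the output tree sum to $\sum_iy_i$, so the responses must be read. ∎

### B.3 Accuracy Analysis

**Proof of Theorem 5.5.** The function $\mathrm{OPT}_j$ is monotone under inclusion. Restricting a tree to fewer samples cannot increase any leaf loss, and contracting splits with an empty side adds neither leaves nor depth.

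**Approximation guarantee.** Put $q=\lceil2d/\varepsilon\rceil$ and $\rho=1+1/q$. We show by induction on $j$ that Algorithm 2 returns a tree of objective at most $\rho^j\,\mathrm{OPT}_j(S)$. This is immediate if $S$ is empty, if $j=0$, or if a leaf is optimal.

Otherwise, let an optimal tree split feature $f$ at threshold $t^*$. Let $F(t)$ and $H(t)$ be the values of $\mathrm{OPT}_{j-1}$ on the left and right sides of threshold $t$. Then $F$ is nondecreasing and $H$ is nonincreasing. By induction, $\hat F\le\rho^{j-1}F$ and $\hat H\le\rho^{j-1}H$.

Write $V=F(t^*)+H(t^*)=\mathrm{OPT}_j(S)$. Choose $i=\lceil qF(t^*)/V\rceil\in[q]$ and $\alpha=i/(q+1)$. Since $i\ge qF(t^*)/V$ and $q+1-i\ge qH(t^*)/V$,
$$\frac{F(t^*)}{\alpha}\le\rho V,\qquad\frac{H(t^*)}{1-\alpha}\le\rho V.$$

The bisection for this $\alpha$ maintains a low left endpoint and a right endpoint that is not low. It therefore ends at such a pair $t,t+1$, even if $\hat F$ and $\hat H$ are not monotone.

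If $t^*\le t$, then $t$ was probed and is low, so
$$\hat F(t)+\hat H(t)\le\frac{\hat H(t)}{1-\alpha}\le\frac{\rho^{j-1}H(t^*)}{1-\alpha}\le\rho^jV.$$
If $t^*\ge t+1$, then $t+1$ was probed and is not low, so
$$\hat F(t+1)+\hat H(t+1)\le\frac{\hat F(t+1)}{\alpha}\le\frac{\rho^{j-1}F(t^*)}{\alpha}\le\rho^jV.$$
This completes the induction. Finally, $\rho^d\le e^{\varepsilon/2}\le1+\varepsilon$.

**Runtime.** A bisection uses at most $L$ probes. Each call therefore makes at most $2kqL\le6dkL/\varepsilon$ recursive calls. Each call also needs the size and loss of one box, which Lemma 4.2 supplies in $O(L^dk^\omega)$ time. Adding the preprocessing gives the stated bound.

We also build the greedy tree, in $O(dnk^\omega)$ time as in the proof of Theorem 5.1, and return the better of the two trees.

**Unbounded ratio for CLARITree.** Let $d\ge3$. Take all $n=2^{2d+1}$ points of $\{-1,1\}^{2d+1}$, with threshold $0$ on every feature and response $y=\prod_{f>d}x_f$. The first $d$ features are irrelevant and the other $d+1$ are relevant.

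On a subcube $S$ with at least two free relevant features, $y$ is orthogonal to every affine function. Hence $\ell(S)=|S|$.

After any root split, at least $d$ relevant features remain free. After one more split, at least $d-1\ge2$ do. All greedy scores therefore tie, and the first admissible split is on an irrelevant feature. The same holds at every later level of the completion, so the completion is pruned to a leaf.

All root candidates thus tie as well, and CLARITree selects feature 1. At most $d-1$ relevant features can then be fixed along any path. The total loss is $n$, so $C_d([n])\ge n$.

In contrast, splitting on $d$ relevant features makes $y$ equal to plus or minus the remaining one in every leaf. Each leaf then has loss at most $\kappa$, so $\mathrm{OPT}_d([n])\le2^d(\lambda+\kappa)$. The ratio tends to infinity as $\lambda,\kappa\to0$. ∎
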